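# One Metric per Round: A Short Proof of the Guarantees for Sketched Online RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

GeoSRM (Anonymous, 2026) learns a reward model from rankings by one-pass mirror descent, storing past curvature in a sketch of size $l$. Its guarantees rest on a confidence bound whose proof follows a changing metric through the dependent comparisons of each ranking. We give a shorter proof that treats a ranking as one step in a fixed metric. One application of the mean value theorem moves every score back to the start of the round, where the squared estimation error has negative drift up to a small remainder. No loss function enters the argument. We recover the confidence, sub-optimality and regret bounds for the same algorithm under the same assumptions. The proof also replaces the sketching penalty $d\Delta_l$ by $l\Delta_l$, removing the feature dimension $d$, and saves a further factor $\sqrt{1+\Delta_l}$ in the sub-optimality gap.

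## 1 Introduction

In online reinforcement learning from human feedback (RLHF), a learner refines a reward model while choosing which responses a labeler should compare. Online mirror descent (OMD) lets it use each observation once, for pairwise feedback (Li et al., 2025) and for rankings (Lee et al., 2025). These estimators store a $d\times d$ curvature matrix. Anonymous (2026), hereafter *the source paper*, replaces that matrix by a Frequent Directions sketch. For the resulting method, GeoSRM, it proves

$$\mathrm{SubOpt}_T=\widetilde O\Bigg(\frac{l+d\Delta_l}{T}\sqrt{\sum_{t=1}^T\frac{1+\Delta_l}{|S_t|}}\Bigg),\qquad \mathrm{Regret}_T=\widetilde O\big((l+d\Delta_l)\sqrt T\big),\tag{1}$$

where $S_t$ is the set ranked in round $t$ and $\Delta_l$ measures the spectral tail of the curvature.

**Motivation.** Almost all the work behind Eq. (1) lies in one confidence bound. The only proof of it that we know is the source paper's. That proof converts each update into a difference of logistic losses at the updated iterate. The resulting inequalities do not telescope, since the metric changes within a round. The losses cannot be concentrated directly either, since the updated iterates depend on the ranking. Each obstacle needs its own repair. We therefore ask:

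*Can the estimation error be controlled directly, one ranking at a time?*

**Contributions.** We show that it can.

- **A direct proof of the confidence bound.** We measure a whole round in its initial metric and evaluate it at its initial iterate. This removes both obstacles. Beyond calculus and linear algebra, we quote only Hoeffding's lemma and Ville's inequality.
- **Dimension-free guarantees.** We obtain sub-optimality $\widetilde O\big(l(1+\Delta_l)/\sqrt{\sum_t|S_t|}\big)$ and regret $\widetilde O\big(l(1+\Delta_l)\sqrt T\big)$. These imply Eq. (1).

The proof combines two older ideas: tracking the squared error of an online Newton method (Zhang et al., 2016), and viewing a cycle of incremental updates as one perturbed step (Nedić & Bertsekas, 2001). Appendix A gives further credits. Our Lemma 1 and Theorems 1 and 2 have the same numbers as the results they reprove.

## 2 Preliminaries and Problem Setup

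This section recalls the model and the algorithm. We write $\|v\|_H^2=v^\top Hv$.

### 2.1 Online RLHF

In round $t$, the learner presents a context $x_t\in\mathcal X$ and a subset $S_t$ of a finite action set $\mathcal A$, with $2\le|S_t|\le K$. It receives a Plackett–Luce ranking of $S_t$. Such a ranking is distributed as the arrival order of independent exponential clocks with rates $e^{r(x_t,a)}$. Hence, if $\mathcal G_t$ is the information available just before the feedback,

$$\Pr[a\succ a'\mid\mathcal G_t]=\mu\big(r(x_t,a)-r(x_t,a')\big),\qquad \mu(u)=1/(1+e^{-u}).\tag{2}$$

We use only these marginals, so comparisons within a round may be arbitrarily dependent.

**Assumption 1.** *The reward is $r(x,a)=\phi(x,a)^\top\theta^\star$, where $\phi$ is known, $\|\phi(x,a)\|_2\le1$, and $\theta^\star\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}$ with $B>0$.*

The ranking is broken into its $q_t=\binom{|S_t|}2$ pairs, in an order that may depend on the feedback. Let $z_{t,p}$ be the winner's feature minus the loser's in pair $p$.

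**Assumption 2.** *For a known constant $c\ge1$, almost surely, for all $t$ and all $v\in\mathbb R^d$,*
$$\Big(\sum_p|z_{t,p}^\top v|\Big)^2\le c\sum_p(z_{t,p}^\top v)^2.$$

This is the source paper's Assumption 2, with $c=1+2C_{\rm dir}$. By Cauchy–Schwarz it always holds with $c=\binom K2$. As in that paper, $O(\cdot)$ hides dependence on $B$ and $c$, and $\widetilde O(\cdot)$ also hides logarithms.

Feature differences have norm at most $2$, so every *score* $z^\top\theta$ with $\theta\in\Theta$ lies in $J=[-2B,2B]$. The slope $\dot\mu(u)=1/(2+2\cosh u)$ is even and decreases in $|u|$. It satisfies

$$|\ddot\mu|\le\dot\mu\le\tfrac14\ \text{ on }\mathbb R,\qquad \dot\mu\ge1/\kappa\ \text{ on }J,\qquad \kappa:=2+2\cosh 2B.\tag{3}$$

### 2.2 Online Parameter Estimation

GeoSRM starts from any $\theta_1\in\Theta$ and the sketch $\mathbf B_1=0$. In round $t$, it sets $H_t=\lambda I+\mathbf B_t^\top\mathbf B_t$ and $\theta_{t,0}=\theta_t$. For $p=1,\dots,q_t$, it computes

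$$\begin{aligned}
H_{t,p}&=H_t+\eta\sum_{j\le p}\dot\mu(z_{t,j}^\top\theta_{t,j-1})\,z_{t,j}z_{t,j}^\top,\\
\theta_{t,p}&=\operatorname*{arg\,min}_{\theta\in\Theta}\Big\{\big(\mu(z_{t,p}^\top\theta_{t,p-1})-1\big)z_{t,p}^\top\theta+\frac1{2\eta}\|\theta-\theta_{t,p-1}\|^2_{H_{t,p}}\Big\}.
\end{aligned}\tag{4}$$

It then sets $\theta_{t+1}=\theta_{t,q_t}$ and obtains $\mathbf B_{t+1}$ by inserting the rows $\dot\mu(z_{t,p}^\top\theta_{t,p})^{1/2}z_{t,p}^\top$ into the sketch. The curvature inserted in the round is

$$C_t=\sum_p\dot\mu(z_{t,p}^\top\theta_{t,p})\,z_{t,p}z_{t,p}^\top.$$

The source paper's parameters are

$$\eta=\tfrac12\log2+B+1,\qquad\lambda=\max\{8\eta,\ 4B\eta,\ 1+\pi\kappa C_{\rm dir}/4\}.\tag{5}$$

We need only $\eta\ge B+1$ and $\lambda\ge c$. Eq. (5) meets both conditions because $\kappa\ge4$. All asymptotic statements refer to Eq. (5).

### 2.3 Matrix Sketching

Fix $1\le l\le d$. A *shrink* of Frequent Directions (FD) replaces the sketch's squared singular values $\sigma_1^2\ge\sigma_2^2\ge\cdots$ by $\max\{\sigma_i^2-\sigma_l^2,0\}$ and keeps its right singular vectors. Standard FD has $m=l$ rows and shrinks after each insertion. Batched FD has $m=2l$ rows and shrinks when they are full. We cover both.

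Let $A_t$ hold all rows inserted before round $t$, and let $\rho_t$ be the sum of $\sigma_l^2$ over the shrinks made by then. With $A_{t,[k]}$ a best rank-$k$ approximation of $A_t$, define

$$R_t=A_t^\top A_t-\mathbf B_t^\top\mathbf B_t,\qquad\Delta_{l,t}=\min_{0\le k<l}\frac{\|A_t-A_{t,[k]}\|_F^2}{l-k}.$$

For a run of $T$ rounds, write $\Delta_l=\Delta_{l,T+1}$.

**Proposition 1** (Liberty, 2013; Ghashami et al., 2016). *For every $t$,*
$$0\preceq R_t\preceq R_{t+1},\qquad R_t\preceq\rho_tI,\qquad \operatorname{tr}R_t\le m\rho_t,\qquad\rho_t\le\Delta_{l,t}.$$

Appendix D recalls the short proof. In particular,

$$H_t+C_t-H_{t+1}=R_{t+1}-R_t\succeq0.\tag{6}$$

## 3 Analysis

We first describe the argument and then state the confidence bound. Appendix B contains the full proof.

### 3.1 Freezing the Preference Geometry

Define the squared error and the leverage of a round by

$$V_t=\|\theta_t-\theta^\star\|_{H_t}^2,\qquad L_t=\sum_p\|z_{t,p}\|^2_{H_t^{-1}}.$$

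To first order, round $t$ changes $V_t$ by

$$X_t=\sum_p\Big[2\eta\big(1-\mu(z_{t,p}^\top\theta_t)\big)\,z_{t,p}^\top(\theta_t-\theta^\star)+\dot\mu(z_{t,p}^\top\theta_t)\big(z_{t,p}^\top(\theta_t-\theta^\star)\big)^2\Big].$$

The first term comes from the gradient steps and the second from the new curvature. Our main step is the deterministic inequality

$$V_{t+1}\le V_t+X_t+13c\eta^3L_t.\tag{7}$$

The quantity $X_t$ involves no intermediate iterate, so it is affine in the comparison outcomes. Its mean is negative enough to absorb its fluctuations, and its partial sums stay below $O(\log(1/\delta))$ with probability $1-\delta$. A log-determinant potential bounds the sum of the $L_t$.

**Comparison with the Original Proof.** Eq. (7) follows from the optimality condition of Eq. (4) and one Lipschitz estimate. It makes these parts of the source paper unnecessary:

- the quadratic lower bound on the logistic loss and the one-step loss inequality (its Lemma 11 and Eq. (13));
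- the telescoping identity in the moving metric and its boundary term (its Eqs. (14) and (21));
- the comparison of curvatures before and after an update (its Eqs. (15)–(17));
- the transfer of losses back to the start of the round (the second half of its Lemma 4).

We also avoid its bivariate Gaussian moment inequality and its bound on the total leverage of a round.

### 3.2 Theoretical Guarantee

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, $\eta\ge B+1$, $\lambda\ge c$ and $\delta\in(0,1]$. Put*

$$\Gamma_t=2\kappa m\Big(\log t+\frac{\rho_t}\lambda\Big),\qquad\beta_t^2=4\lambda B^2+\frac{c\eta\kappa}2\log\frac1\delta+13c\eta^3\Gamma_t.$$

*For any adaptive choice of queries, with probability at least $1-\delta$,*

$$\|\theta_t-\theta^\star\|_{H_t}\le\beta_t=O\Big(\sqrt{l\log(2t)+l\Delta_{l,t}+\log(1/\delta)}\Big)\quad\text{for all }t\ge1.$$

**Remark 1.** Since $l\le d$ and $K\ge2$, this implies the source paper's radius $O\big(\sqrt{l\log(tK/\delta)+d\Delta_{l,t}}\big)$. The learner can compute $\beta_t$ by recording $\rho_t$. In both proofs the hidden constants grow exponentially with $B$ and are not uniform in $K$. Appendix E compares them.

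## 4 Applications

We now derive the two bounds in Eq. (1). The proofs are in Appendix C.

### 4.1 Active Preference Optimization with Multi-Comparison Feedback

**Data Collection.** GeoSRM-A scores a query by

$$f_t(x,S)=\frac1{|S|}\sum_h\dot\mu(h^\top\theta_t)\|h\|_{H_t^{-1}}^2,$$

where $h=\phi(x,a)-\phi(x,a')$ runs over the unordered pairs in $S$. For each context, it starts from the best pair and greedily adds actions, up to size $K$, as long as the score does not fall. It queries the context whose set scores highest. After $T$ rounds it returns $\widehat\pi(x)=\arg\max_a\phi(x,a)^\top\theta_{T+1}$. Let $\pi^\star$ denote the optimal policy.

**Theorem 1** (Sub-optimality gap). *Under the conditions of Lemma 1, with probability at least $1-\delta$, GeoSRM-A satisfies*

$$\mathrm{SubOpt}_T:=\sup_x\big[r(x,\pi^\star(x))-r(x,\widehat\pi(x))\big]\le\sqrt{\frac{\kappa\Gamma_{T+1}(\beta_{T+1}^2+4B^2\rho_{T+1})}{2\sum_{t\le T}|S_t|}}=\widetilde O\Bigg(\frac{l(1+\Delta_l)}{\sqrt{\sum_{t\le T}|S_t|}}\Bigg).$$

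**Remark 2.** Cauchy–Schwarz gives $(\sum_t|S_t|)^{-1/2}\le T^{-1}(\sum_t1/|S_t|)^{1/2}$. So Theorem 1 implies the first bound in Eq. (1), even without the factor $1+\Delta_l$ under the root. We index the output as in the source paper's Algorithm 4. For the policy built from $\theta_T$, apply the theorem with $T-1$ rounds.

### 4.2 Deployment-Time Adaptation with Pairwise-Comparison Feedback

**Data Collection.** Given $x_t$ and a radius $\widehat\beta_t$ determined by the past, GeoSRM-D compares

$$a_t=\arg\max_a\phi(x_t,a)^\top\theta_t,\qquad a_t'=\arg\max_a\Big\{\phi(x_t,a)^\top\theta_t+\widehat\beta_t\|\phi(x_t,a)-\phi(x_t,a_t)\|_{H_t^{-1}}\Big\}.$$

If the two actions coincide, then $z_{t,1}=0$ and the round changes nothing.

**Theorem 2** (Regret). *Under the conditions of Lemma 1, let $\widehat\beta_t\ge\beta_t$ be nondecreasing. With probability at least $1-\delta$, GeoSRM-D satisfies*

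$$\mathrm{Regret}_T:=\sum_{t\le T}\Big[r(x_t,\pi^\star(x_t))-\frac{r(x_t,a_t)+r(x_t,a_t')}2\Big]\le\frac32\widehat\beta_T\sqrt{T\,\Gamma_{T+1}}.$$

*For $\widehat\beta_t=\beta_t$, this is $\widetilde O\big(l(1+\Delta_l)\sqrt T\big)$.*

**Remark 3.** Either $\beta_t$ or a larger radius of the order specified in the source paper gives the second bound in Eq. (1).

## 5 Conclusion

A round of GeoSRM acts as one stochastic gradient step in a fixed metric, up to an error proportional to the round's leverage. This gives a short proof of the method's statistical guarantees, with bounds that depend on the sketch size and spectral tail but not on the feature dimension.

## A More Related Works

**One-Pass Confidence Sets.** Zhang & Sugiyama (2023), Li et al. (2025) and Zhang et al. (2025) analyze the unsketched estimator with one observation per round, the last through mix losses. He et al. (2026) treat an FD-sketched version for multinomial logistic bandits. These works obtain radii free of $\kappa$, which neither we nor the source paper do. They take $\lambda$ of order at least $d$ and do not cover sequential updates on dependent comparisons, so they do not give Lemma 1. Lee et al. (2025) study rank-broken updates without sketching.

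**Drift Arguments.** The closest earlier argument is that of Zhang et al. (2016). They bound the squared error of an online Newton step (Hazan et al., 2007) by a negative drift, a martingale and a leverage term. Their curvature weights are constant and each round has one observation. For estimated weights, de Vilmarest & Wintenberger (2020) compare the expected first- and second-order terms near the optimum. Referring a cycle of updates to its first iterate comes from incremental methods (Nedić & Bertsekas, 2001). Our Eq. (11) is a variant of the self-concordance estimates of Bach (2010) and Faury et al. (2020).

**Sketching.** Charging the potential for the trace discarded by FD is what removes $d$. This idea is due to Luo et al. (2016, Theorem 3).

**Ideas Kept from the Source Paper.** We keep its Gaussian averaging of Assumption 2, its orientation of pairs before the feedback, its use of Hoeffding's and Ville's inequalities on whole rounds, and the outline of its potential argument. Appendix C follows its treatment of the selection rules, except that Theorem 1 pays for the sketch additively and weights rounds by $|S_t|$.

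## B Omitted Proofs for Section 3

### B.1 Main Proof of Lemma 1

*Proof.* We first prove Eq. (7). Fix a round $t$ and its feedback. Write $H=H_t$, $q=q_t$, $z_p=z_{t,p}$ and $\vartheta_p=\theta_{t,p}$. Set

$$e_p=\vartheta_p-\theta^\star,\qquad\xi_p=\vartheta_p-\vartheta_{p-1},\qquad n_p=\|z_p\|_{H^{-1}},\qquad w=\sum_pn_p.$$

The optimality condition of Eq. (4) is

$$\langle H_{t,p}\,\xi_p,\ \vartheta_p-u\rangle\le\eta\big(1-\mu(z_p^\top\vartheta_{p-1})\big)\,z_p^\top(\vartheta_p-u)\qquad\text{for all }u\in\Theta.\tag{8}$$

**Scores move little.** Take $u=\vartheta_{p-1}$. Since $H\preceq H_{t,p}$, we get $\|\xi_p\|_H^2\le\eta n_p\|\xi_p\|_H$. Hence, for all $j$ and $p$,

$$|z_j^\top\xi_p|\le\eta n_jn_p,\qquad|z_j^\top(\vartheta_p-\vartheta_0)|\le\eta n_jw.\tag{9}$$

**Telescope in the fixed metric.** Eq. (9), with $\dot\mu\le\frac14$ and $|z_j^\top e_p|\le4B$, gives

$$|\langle(H_{t,p}-H)\xi_p,e_p\rangle|\le\frac\eta4\sum_{j\le p}|z_j^\top\xi_p|\,|z_j^\top e_p|\le B\eta^2n_pw.$$

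Taking $u=\theta^\star$ in Eq. (8) therefore yields

$$\|e_p\|_H^2-\|e_{p-1}\|_H^2\le2\langle H\xi_p,e_p\rangle\le2\eta\big(1-\mu(z_p^\top\vartheta_{p-1})\big)z_p^\top e_p+2B\eta^2n_pw.$$

By Eq. (6), $V_{t+1}\le\|e_q\|_H^2+e_q^\top C_te_q$. Summing over $p$, we obtain

$$V_{t+1}\le V_t+\sum_pF_p\big(z_p^\top\vartheta_{p-1},\,z_p^\top\vartheta_p,\,z_p^\top\vartheta_q\big)+2B\eta^2w^2,\tag{10}$$

where

$$F_p(u_1,u_2,u_3)=2\eta\big(1-\mu(u_1)\big)(u_2-z_p^\top\theta^\star)+\dot\mu(u_2)(u_3-z_p^\top\theta^\star)^2.$$

**Freeze the scores.** Replacing all three arguments of each $F_p$ by $z_p^\top\vartheta_0$ turns the sum in Eq. (10) into $X_t$. By Eq. (9), each argument moves by at most $\eta n_pw$. By Eq. (3), the partial derivatives of $F_p$ on $J^3$ are bounded in absolute value by $2\eta B$, $2\eta+4B^2$ and $2B$. These add up to at most $6\eta^2$, since $\eta\ge B+1$. The mean value theorem gives

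$$V_{t+1}\le V_t+X_t+8\eta^3w^2.$$

For an auxiliary vector $g\sim\mathcal N(0,H^{-1})$, Jensen's inequality and Assumption 2 give

$$\frac2\pi w^2=\Big(\mathbb E_g\sum_p|z_p^\top g|\Big)^2\le c\,\mathbb E_g\sum_p(z_p^\top g)^2=cL_t.$$

As $4\pi<13$, Eq. (7) follows.

**Sum over rounds.** Since $V_1\le4\lambda B^2$,

$$V_t\le4\lambda B^2+\sum_{i<t}X_i+13c\eta^3\sum_{i<t}L_i.$$

By Lemmas 2 and 3 below, with probability at least $1-\delta$ this is at most $\beta_t^2$ for all $t$. The order of $\beta_t$ follows from $m\le2l$ and $\rho_t\le\Delta_{l,t}$. ∎

### B.2 Proofs of the Auxiliary Lemmas

Both lemmas assume the conditions of Lemma 1.

**Lemma 2** (Drift). *With probability at least $1-\delta$, we have $\sum_{i<t}X_i\le\frac12c\eta\kappa\log(1/\delta)$ for all $t$.*

*Proof.* Let $s,v\in J$ and $\tau\in[0,1]$. Then $|(1-\tau)s+\tau v|\le|s|+2B\tau$. The slope $\dot\mu(u)$ decreases in $|u|$, and $\log\dot\mu$ is 1-Lipschitz by Eq. (3). So $\dot\mu((1-\tau)s+\tau v)\ge e^{-2B\tau}\dot\mu(s)$. Use this bound for $\tau\le\frac12$ and the bound $1/\kappa$ for $\tau>\frac12$. Since $(1-e^{-B})/B\ge1/(1+B)\ge1/\eta$,

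$$\int_0^1\dot\mu\big((1-\tau)s+\tau v\big)\,d\tau\ \ge\ \frac{1-e^{-B}}{2B}\dot\mu(s)+\frac1{2\kappa}\ \ge\ \frac{\dot\mu(s)}{2\eta}+\frac1{2\kappa}.\tag{11}$$

Condition on $\mathcal G_t$. List and orient the pairs of $S_t$ before seeing the ranking. Let $h_p$ be their feature differences, and let $Y_p$ indicate that the first action of pair $p$ wins. Put

$$s_p=h_p^\top\theta_t,\qquad v_p=h_p^\top\theta^\star,\qquad b_p=s_p-v_p,\qquad Q=\sum_pb_p^2.$$

The vectors $z_{t,p}$ are the vectors $(2Y_p-1)h_p$ in some order. Since $\mu(-u)=1-\mu(u)$,

$$X_t=\sum_p\big[2\eta\,(Y_p-\mu(s_p))\,b_p+\dot\mu(s_p)\,b_p^2\big].$$

By Eq. (2), $Y_p$ has conditional mean $\mu(v_p)$. Also, $\mu(s_p)-\mu(v_p)$ is $b_p$ times the integral in Eq. (11) for $(s_p,v_p)$. Hence $\mathbb E[X_t\mid\mathcal G_t]\le-\eta Q/\kappa$.

By Assumption 2, $X_t$ ranges over an interval of length at most $2\eta\sum_p|b_p|\le2\eta\sqrt{cQ}$. Hoeffding's lemma with $\gamma=2/(c\eta\kappa)$ gives

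$$\log\mathbb E[e^{\gamma X_t}\mid\mathcal G_t]\le-\frac{\gamma\eta Q}\kappa+\frac{\gamma^2\eta^2cQ}2=0.$$

Thus $\exp(\gamma\sum_{i<t}X_i)$ is a nonnegative $(\mathcal G_t)$-supermartingale starting at $1$. Ville's inequality finishes the proof. ∎

**Lemma 3** (Potential). *For every $t$, we have $\sum_{i<t}L_i\le\kappa\sum_{i<t}\operatorname{tr}(H_i^{-1}C_i)\le\Gamma_t$.*

*Proof.* The first inequality holds because $\dot\mu\ge1/\kappa$ on $J$.

For a unit vector $v$, put $Q=\sum_p(z_{i,p}^\top v)^2$. Then $Q\le2\sum_p|z_{i,p}^\top v|\le2\sqrt{cQ}$, so $v^\top C_iv\le Q/4\le c\le\lambda$. Hence $H_i+C_i\preceq2H_i$, and Eq. (6) gives $H_t\preceq t\lambda I$.

By concavity, $\log\det N-\log\det M\le\operatorname{tr}(M^{-1}(N-M))$ for $M,N\succ0$. Apply this at $M=H_i+C_i$, and then at $M=H_{i+1}\succeq\lambda I$ using Eq. (6):

$$\tfrac12\operatorname{tr}(H_i^{-1}C_i)\le\operatorname{tr}\big((H_i+C_i)^{-1}C_i\big)\le\log\frac{\det(H_i+C_i)}{\det H_i}\le\log\frac{\det H_{i+1}}{\det H_i}+\frac{\operatorname{tr}(R_{i+1}-R_i)}\lambda.$$

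Over $i<t$, the right side sums to $\log\det(H_t/\lambda)+\operatorname{tr}(R_t)/\lambda$. At most $m$ eigenvalues of $H_t/\lambda$ differ from $1$, and none exceeds $t$. With Proposition 1, the sum is therefore at most $m\log t+m\rho_t/\lambda$. ∎

## C Omitted Proofs for Section 4

We work on the event of Lemma 1.

### C.1 Proof of Theorem 1

*Proof.* Fix $x$ with $\widehat\pi(x)\ne\pi^\star(x)$. Let $h=\phi(x,\pi^\star(x))-\phi(x,\widehat\pi(x))$, so that the gap is $G=h^\top\theta^\star\ge0$, while $h^\top\theta_{T+1}\le0$. For $t\le T$, Proposition 1 gives

$$H_t\preceq\lambda I+A_{T+1}^\top A_{T+1}\preceq H_{T+1}+\rho_{T+1}I.$$

Since $\|\theta_{T+1}-\theta^\star\|_2\le2B$,

$$G^2\le\|\theta_{T+1}-\theta^\star\|_{H_t}^2\,\|h\|_{H_t^{-1}}^2\le(\beta_{T+1}^2+4B^2\rho_{T+1})\,\|h\|^2_{H_t^{-1}}.$$

The selected query scores at least as much as any pair in any context. By Eq. (3),

$$\frac{\|h\|_{H_t^{-1}}^2}{2\kappa}\le f_t\big(x,\{\pi^\star(x),\widehat\pi(x)\}\big)\le f_t(x_t,S_t)\le\frac{L_t}{4|S_t|}.$$

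Thus $|S_t|\,G^2\le\frac\kappa2(\beta_{T+1}^2+4B^2\rho_{T+1})L_t$. Sum over $t\le T$ and apply Lemma 3. ∎

### C.2 Proof of Theorem 2

*Proof.* Let $h=\phi(x_t,a_t')-\phi(x_t,a_t)$ and $h_\star=\phi(x_t,\pi^\star(x_t))-\phi(x_t,a_t)$. Then $\|h\|_{H_t^{-1}}=\sqrt{L_t}$. Lemma 1 and the choice of $a_t'$ give

$$h_\star^\top\theta^\star\le h_\star^\top\theta_t+\widehat\beta_t\|h_\star\|_{H_t^{-1}}\le h^\top\theta_t+\widehat\beta_t\sqrt{L_t},\qquad h^\top\theta^\star\ge h^\top\theta_t-\widehat\beta_t\sqrt{L_t}.$$

The choice of $a_t$ gives $h^\top\theta_t\le0$. So the regret of round $t$ is

$$h_\star^\top\theta^\star-\tfrac12h^\top\theta^\star\le\tfrac32\widehat\beta_t\sqrt{L_t}.$$

Sum over $t\le T$, then apply Cauchy–Schwarz and Lemma 3. ∎

## D Omitted Technical Lemmas

**Lemma 4** (Hoeffding, 1963). *If $X$ takes values in an interval of length $D$, then $\log\mathbb Ee^{\gamma X}\le\gamma\,\mathbb EX+\gamma^2D^2/8$ for every real $\gamma$.*

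**Lemma 5** (Ville, 1939). *If $(M_t)$ is a nonnegative supermartingale starting at $1$ and $\delta\in(0,1]$, then $\Pr[\sup_tM_t\ge1/\delta]\le\delta$.*

*Proof of Proposition 1* (following Ghashami et al., 2016). A shrink subtracts from the sketch's Gram matrix a positive semidefinite matrix with eigenvalues $\min\{\sigma_i^2,\sigma_l^2\}$. This matrix has norm $\sigma_l^2$ and trace between $l\sigma_l^2$ and $m\sigma_l^2$. Since $R_t$ is the sum of these matrices, the first three claims follow, as does $\operatorname{tr}R_t\ge l\rho_t$.

For $k<l$, let $P$ project onto the top $k$ right singular vectors of $A_t$. From $R_t\preceq\rho_tI$ and $R_t\preceq A_t^\top A_t$,

$$l\rho_t\le\operatorname{tr}(PR_t)+\operatorname{tr}((I-P)R_t)\le k\rho_t+\|A_t-A_{t,[k]}\|_F^2.$$

Rearranging gives $\rho_t\le\Delta_{l,t}$. ∎

## E Comparison of Hidden Constants

The results above do not use this appendix. It shows that, under Eq. (5) and standard FD, our argument loses at most an absolute factor against the explicit radius in the source paper's Appendix C.1.

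The first two terms of the squared radii are identical. For the third, put

$$\Lambda_t=l\log\Big(1+\frac{\sum_{i<t}q_i}{l\lambda}\Big)+\frac{l\rho_t}\lambda.$$

The source paper's third term is at least $2\eta^2\kappa(1+\pi\kappa C_{\rm dir}/8)\Lambda_t$. Inserted rows have norm at most $1$, so bounding the determinant in Lemma 3 by AM–GM replaces $\Gamma_t$ with $2\kappa\Lambda_t$. Our third term becomes $26c\eta^3\kappa\Lambda_t$. If $C_{\rm dir}\ge\frac12$, the claim follows from $c\le4C_{\rm dir}$ and $\eta\le\kappa$.

Suppose instead that $C_{\rm dir}<\frac12$. The pairwise distances of $n$ real numbers sum to at least $n-1$ times the largest one. Assumption 2 thus forces $|S_t|\le c+1<3$ unless all $z_{t,p}$ vanish. So every nontrivial round has one comparison, and by Eq. (9) its score moves by at most $4\eta/\lambda\le\frac12$. In Appendix B.1, the bound $\frac14$ on $\dot\mu$ and $|\ddot\mu|$ can then be replaced by $\nu=2\dot\mu(z_{t,1}^\top\theta_{t,1})$. The remainder in Eq. (7) becomes at most

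$$(2\eta^2+32\nu\eta^3)L_t\le66\eta^2\kappa\operatorname{tr}(H_t^{-1}C_t).$$

By Lemma 3, the remainders before round $t$ sum to at most $132\eta^2\kappa\Lambda_t$, which proves the claim.
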